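# An $N^{1/3}$ barrier for the implicit mass-matrix penalization of anharmonic chains with a harmonic core

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit mass-matrix penalization (IMMP) of Plecháč and Rousset enlarges the stable time step of an $N$-particle chain by a factor of the order of the penalty $\nu$. For harmonic bonds, every penalty $\nu=o(N)$ preserves the macroscopic dynamics. Smooth, uniformly convex bond potentials, arbitrarily close to the harmonic one, are constructed for which the equilibrium time correlation of the longest wave is preserved only if $\nu=o(N^{1/3})$. The comparison is with the exact Hamiltonian chain and uses no ergodic hypothesis. The examples are asymmetric and exactly quadratic near their minimum. For potentials of this type with anharmonicity of any size, the same restriction is necessary for convergence to the linearized Euler equations. The proofs rest on extensive observables that the penalized chain conserves up to times of order $\nu^3$. For a subclass of the examples, the exponent $1/3$ is optimal at second order in the anharmonicity. All results concern the deterministic dynamics in continuous time, with the same penalty on every bond.

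## 1. Introduction

An explicit simulation of a chain of $N$ particles must resolve the bond oscillations, whose period is of order one. A sound wave needs a time of order $N$ to cross the chain. Modifying the mass tensor is a classical way to narrow this gap, in molecular dynamics [3] and in finite element computations [4].

Applied to the bonds, the IMMP method [1] uses the mass matrix
$$M_\nu=\mathrm{Id}+\nu^2\nabla^T\nabla,$$
where $\nabla$ is the discrete gradient. The equilibrium distribution of the positions is unchanged, and the stable time step grows like $\nu$. For harmonic bonds, it is proved in [1, Section 7] that the penalty $\nu=\bar\nu N$ causes a macroscopic error that vanishes with $\bar\nu$, uniformly for large $N$. Numerical experiments on nonlinear chains, in other scalings, are reported in [1, 2]. The purpose of the present paper is to bound how much of this gain can survive for a fixed anharmonic potential at a fixed temperature.

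Two lines of earlier work bear on the question.

**(i) Macroscopic limits.** Equilibrium fluctuations of a non-integrable chain are expected to follow the linearized Euler equations [5]. This is proved when a conservative noise is added [6]. Without noise, the available description involves the space of all conserved quantities, which is not identified [7]. Thus the exact dynamics cannot simply be replaced by a known limit equation.

**(ii) Slow relaxation.** Approximate invariants in the thermodynamic limit are known for chains at low temperature or with weak short-range coupling [8, 9, 10]. The penalized chain is of mean-field type instead: each bond oscillates with a period of order $\nu$ and is weakly coupled to about $\nu$ others. A direct estimate freezes the distribution of bond energies up to time $\nu^{3/2}$, and Lenard–Balescu theory predicts two-body relaxation at time $\nu^2$. For mean-field particles, the rigorous analysis in [11] stops well before the two-body time. Slower relaxation has been derived formally in special cases [12], and observed numerically in harmonic self-gravitating systems [13].

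We reach the time $\nu^3$ for potentials with a *harmonic core*, that is, potentials that are exactly quadratic near a minimum (assumption (H) below). Comparing $\nu^3$ with the acoustic time $N$ gives the exponent in the title. The results are as follows.

1. The distribution of the bond energies inside the core, including its fluctuations, is frozen for times $o(\nu^3)$, uniformly in $N\ge\nu$ (Proposition 3.2).
2. If the potential satisfies an explicit asymmetry condition, the penalized chain can follow the linearized Euler equations only if $\nu=o(N^{1/3})$ (Proposition 4.2).
3. For small asymmetric perturbations of the harmonic potential, supported away from its minimum, the penalized chain can reproduce the macroscopic time correlation of the *exact* chain only if $\nu=o(N^{1/3})$ (Proposition 5.3). This is the main result.
4. For a subclass of these perturbations, the obstruction disappears at second order in the anharmonicity if and only if $\nu=o(N^{1/3})$ (Proposition 5.4).

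We do not prove that $\nu=o(N^{1/3})$ is sufficient for a fixed anharmonic potential. Thermostats, time discretization and non-scalar virtual mass matrices are not treated.

Three known ideas enter the proof. First, a common force displaces identical harmonic oscillators rigidly in their phase plane, as in the harmonic potential theorem [14]. Second, we estimate this displacement from neighboring bonds by one-step regression estimators [15], composed over a sequence of scales. Third, approximate invariants give lower bounds on correlations, as in Mazur's inequality [16].

Section 2 introduces the model. The invariants are constructed in Section 3. Sections 4 and 5 compare the penalized chain with the Euler equations and with the exact dynamics.

## 2. The penalized chain and its canonical distribution

### 2.1. Description of the model

As in [1, Section 7], the chain has free ends and the virtual mass matrix is the identity. We take no exterior potential and no friction, and use lattice units at temperature one. The positions of [1] correspond to $N^{-1/2}q$, and its unit of time to $N$ lattice units.

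Let $r_j=(\nabla q)_j=q_{j+1}-q_j$ for $1\le j<N$, and let $u=\dot q\in\mathbb R^N$. The equations of motion are
$$\dot r=\nabla u,\qquad M_\nu\dot u=-\nabla^TV'(r), \tag{2.1}$$
where $V'(r)=(V'(r_j))_j$. The exact dynamics is the case $\nu=0$. The bond potential does not depend on $N$ and satisfies the following assumption.

**(H)** $V$ is smooth, $V''$ is bounded, and $V''$ is bounded below by a positive constant outside a compact set. For some $\rho>0$, $V(r)=r^2/2$ on $[-\rho,\rho]$.

The chain starts in its canonical distribution, which is stationary. The $r_j$ are then independent with density proportional to $e^{-V}$, and $u$ is an independent centered Gaussian vector with covariance $M_\nu^{-1}$. We write $\mathbb E$ and $\|\cdot\|$ for the expectation and the $L^2$ norm. The derivative along the flow is denoted by $L$. It is skew-adjoint on $L^2$. Constants $C$ never depend on $N$ or $\nu$.

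Set
$$B=\nabla\nabla^T,\qquad K=(\mathrm{Id}+\nu^2B)^{-1},\qquad v=\nu\nabla u,\qquad \phi=KV'(r),$$
with $\phi_0=\phi_N=0$. Since $M_\nu^{-1}\nabla^T=\nabla^TK$ and $\nu^2BK=\mathrm{Id}-K$, for $\nu>0$ we have
$$\nu\dot r_j=v_j,\qquad \nu\dot v_j=-V'(r_j)+\phi_j,\qquad \dot u_j=\phi_j-\phi_{j-1}, \tag{2.2}$$
$$\phi_{j+1}-2\phi_j+\phi_{j-1}=-\nu^{-2}\big((\mathrm{Id}-K)V'(r)\big)_j. \tag{2.3}$$
The covariance of $v$ is $\mathrm{Id}-K$.

The lowest unit eigenvector of $B$ is $h_j=\sqrt{2/N}\sin(\pi j/N)$. For a family of observables $X_j$ we put
$$\widehat X=\sum_{j=1}^{N-1}h_j\,(X_j-\mathbb EX_j).$$

**Definition 2.1 (Macroscopic consistency).** Let $S_{N,\nu}(t)=\mathbb E[\hat r(Nt)\,\hat r(0)]$. A sequence of penalties $\nu_N$ is *consistent on $[0,T]$* if
$$\sup_{0\le t\le T}|S_{N,\nu_N}(t)-S_{N,0}(t)|\to0 .$$

This is a weak requirement. Since $|\nabla^Th|\le\pi/N$, it holds whenever the two stationary chains can be coupled so that $N^{-2}\mathbb E|q^{\nu_N}(Nt)-q^0(Nt)|^2\to0$ uniformly on $[0,T]$. This is the distance used in [1, Proposition 7.1].

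From (2.1),
$$(NL)^2\hat r=-x\,\widehat{V'},\qquad x=\frac{4N^2\sin^2(\pi/2N)}{1+4\nu^2\sin^2(\pi/2N)}\le\pi^2 . \tag{2.4}$$
For $V=r^2/2$ this gives $S_{N,\nu}(t)=\cos(\sqrt x\,t)$, so that consistency is equivalent to $\nu_N=o(N)$.

### 2.2. Static estimates

We identify the state of a bond with $z=r+\mathrm iv\in\mathbb C\simeq\mathbb R^2$, and write $\partial_j$ for the gradient in $z_j$. The bond energy is $E=v^2/2+V(r)$.

The *product law* makes the $z_j$ independent with density proportional to $e^{-E}$. Its expectation, $L^p$ norms, variance and covariance are denoted by $\langle\cdot\rangle$, $\|\cdot\|_p$, $\mathrm{Var}$ and $\mathrm{Cov}$. The one-bond density is rotation invariant on the disc $|z|\le\rho$.

A *core function* is a function $F^0(z)=f(|z|^2)$, with $f$ smooth, whose support lies in the open disc $|z|<\rho$. Let $\mathcal G$ be the linear span of $1$, $E$ and the core functions.

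**Lemma 2.2 (Comparison with the product law).**

(i) *For smooth functions $X$ of $(z_j)$, $\|X-\mathbb EX\|^2\le C\sum_j\|\partial_jX\|^2$.*

(ii) *If $X\ge0$ depends on at most $\nu$ of the $z_j$, then $\mathbb EX\le\sqrt2\,\langle X\rangle$.*

(iii) *Let each of $G_1,G_2$ be the sum of an element of $\mathcal G$ and a square integrable function of $r$. Then $\mathbb E[\widehat G_1\widehat G_2]\to\mathrm{Cov}(G_1,G_2)$ as $\nu\to\infty$, uniformly in $N$.*

*Proof.* The potential $V$ is a bounded perturbation of a uniformly convex function, so the law of $r_j$ satisfies a Poincaré inequality [17]. So does the Gaussian law of $v$, with constant one. Tensorization gives (i).

We have $K_{jj}=\sup_y\{2y_j-y^T(\mathrm{Id}+\nu^2B)y\}$. This is at most the corresponding supremum on $\mathbb Z$, so
$$K_{jj}\le(1+4\nu^2)^{-1/2}\le\frac1{2\nu}. \tag{2.5}$$
If $J$ has at most $\nu$ elements, the submatrix $K_J$ has trace at most $1/2$. The density of $(v_j)_{j\in J}$ with respect to the standard Gaussian law is at most $\det(\mathrm{Id}-K_J)^{-1/2}\le\sqrt2$. This proves (ii).

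For (iii), write $v=w-Dw$, with $w$ standard Gaussian and $D=\mathrm{Id}-(\mathrm{Id}-K)^{1/2}$. Then $0\le D\le K$. For $G\in\mathcal G$ consider
$$X=\sum_jh_j\big(G(r_j,v_j)-G(r_j,w_j)\big).$$
The second derivatives of $G$ are bounded. Hence the gradient of $X$ in $(r,w)$ has norm at most
$$CN^{-1/2}|Dw|+\big|D\,(h_j\partial_vG(r_j,w_j))_j\big| .$$
The variables $\partial_vG(r_j,w_j)$ are independent and centered. By the Poincaré inequality in $(r,w)$, the variance of $X$ is at most $CN^{-1}\mathrm{Tr}\,D^2\le C/\nu$. We may therefore replace $v$ by $w$, and then (iii) is an identity. ∎

### 2.3. The slow part of an observable

For a real $X\in L^2$ and $\lambda,\tau>0$, define
$$\Theta_\lambda(X)=\lambda\int_0^\infty e^{-\lambda t}\,\mathbb E[X(Nt)X(0)]\,dt,\qquad \mathcal A_\tau X=\frac1\tau\int_0^\tau X(t)\,dt .$$
Let $\sigma^2=\mathrm{Var}\,r$. Integration by parts gives $\langle V'\rangle=0$ and $\langle rV'\rangle=1$. Thus
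$$g(r)=V'(r)-\sigma^{-2}(r-\langle r\rangle)$$
is the component of the force orthogonal to $1$ and $r$.

**Lemma 2.3 (Spectral bounds).** *With $y=x/(\lambda^2+x\sigma^{-2})$,*
$$\Theta_\lambda(\hat r)=\sigma^2-y+y^2\,\Theta_\lambda(\hat g). \tag{2.6}$$
*Moreover, for $Q$ in the domain of $L$,*
$$\mathbb E[XQ]^2\le\Theta_\lambda(X)\,\big(\|Q\|^2+\lambda^{-2}N^2\|LQ\|^2\big), \tag{2.7}$$
$$\Theta_\lambda(X)^{1/2}\le\|\mathcal A_\tau X\|+\lambda\tau N^{-1}\|X\|. \tag{2.8}$$

*Proof.* Write $NL=\mathrm i\Omega$ with $\Omega$ self-adjoint. Then
$$\Theta_\lambda(X)=\|\lambda(\lambda^2+\Omega^2)^{-1/2}X\|^2,$$
and (2.7) is the Cauchy–Schwarz inequality. Inequality (2.8) follows from
$$X=\mathcal A_\tau X-L\int_0^\tau(1-t/\tau)X(t)\,dt .$$

Put $Z=\Omega^2-x\sigma^{-2}$ and $d=\lambda^2+x\sigma^{-2}$. By (2.4), $Z\hat r=x\hat g$, which is orthogonal to $\hat r$. Evaluating the quadratic form of
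$$(d+Z)^{-1}=d^{-1}-d^{-2}Z+d^{-2}Z^2(d+Z)^{-1}$$
on $\hat r$ and multiplying by $\lambda^2$ gives (2.6). ∎

We write $y_\infty=\pi^2/(\lambda^2+\pi^2\sigma^{-2})$. Note that $y\le y_\infty$, and that $y\to y_\infty$ for the exact chain as $N\to\infty$.

## 3. Almost conserved quantities

Throughout this section $\mu=\min(\nu,N)$ is large, and $F^0$ is a fixed core function.

By (2.2), $\nu L\widehat{F^0}=\sum_jh_j\phi_j\,\partial_vF^0(z_j)$. The Poincaré inequality in $v$ and (2.5) give only $\|L\widehat{F^0}\|\le C\nu^{-3/2}$. However, (2.3) shows that $\phi_j$ is almost affine in $j$. We shall correct $F^0$ so that it hardly changes when an affine function of $j$ is added to all the $z_j$.

### 3.1. A multiscale estimate of the common displacement

Let
$$\delta_n=4^{-n},\qquad \ell_n=\delta_n^{-4},\qquad I_n=\{\ell_n,\dots,2\ell_n-1\}.$$
On complex affine functions $\zeta(j)=\alpha+\beta j$ we use the norms $|\zeta|_n^2=|\alpha|^2+\ell_n^2|\beta|^2$. They increase with $n$, and $|\zeta(j)|\le3|\zeta|_n$ for $0\le j\le2\ell_n$.

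Let $P_n$ be the least squares affine fit on $I_n$. It is complex linear and reproduces affine functions. The Gram matrix of $1$ and $j/\ell_n$ for the uniform measure on $I_n$ is uniformly invertible, so
$$|P_nw|_n\le C\ell_n^{-1}\sum_{j\in I_n}|w_j| .$$

Fix a smooth map $\psi(z)=z\,\varphi(|z|^2)$ supported in $|z|\le\rho/2$, with $\varphi\ge0$ and $\psi\not\equiv0$. By rotation invariance and integration by parts, $\langle\psi\rangle=0$, and $\langle D\psi\rangle=\langle\psi z^T\rangle$ is a positive multiple of the identity. We normalize $\varphi$ so that $\langle D\psi\rangle=\mathrm{Id}$.

Fix also a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Define
$$\Phi_n(\zeta,z)=P_n\big[(\psi(z_j-\zeta(j)))_{j\in I_n}\big],\qquad 
T_n(\zeta,z)=\zeta+\chi\big(|\Phi_n|_n^2/\delta_n^2\big)\,\Phi_n .$$
This is a Newton step for locating the center of the points in the core, with a truncated increment. In the norm $|\cdot|_n$ we have $|\partial_\zeta T_n|\le C$ and $|\partial_jT_n|\le C/\ell_n$, and all second derivatives are at most $C/\delta_n$. For every affine $a$,
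$$T_n(\zeta+a,z+a)=T_n(\zeta,z)+a. \tag{3.1}$$

Let $n_0$ be a large fixed integer. Let $n_1$ be the largest integer with $\ell:=\ell_{n_1}\le\sqrt\mu$, and assume $\mu$ is so large that $n_1\ge n_0$. Going from the largest scale to the smallest, set
$$\zeta_{n_1+1}=0,\qquad \zeta_n=T_n(\zeta_{n+1},z)\quad(n_0\le n\le n_1),$$
$$F(z_0,\dots,z_{2\ell-1})=F^0\big(z_0-\zeta_{n_0}(0)\big).$$
The increment at step $n$ has norm at most $2\delta_n$. For every configuration, therefore,
$$|\zeta_{n+1}|_n\le\tfrac23\delta_n,\qquad |\zeta_{n_0}(0)|\le3\delta_{n_0}. \tag{3.2}$$

Below, $C$ is independent of $n_0$, while $C'$ may depend on it. We use the norm
$$[G]=\|G\|_4+\sum_j\|\partial_jG\|_4 .$$

**Lemma 3.1 (The corrected function).** *If $n_0$ is large enough, then*
$$\sum_j\big(v_j\partial_{r_j}-V'(r_j)\partial_{v_j}\big)F=0, \tag{3.3}$$
$$\sum_j\|\partial_j\zeta_{n_0}(0)\|_2\le C,\qquad \sum_j\|\partial_j\zeta_{n_0}(0)\|_2^2\le C/\ell_{n_0}, \tag{3.4}$$
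$$\sum_jj^2\,[\partial_{v_j}F]\le C'. \tag{3.5}$$
*Furthermore, $R_0=\sum_j\partial_{v_j}F$ and $R_1=\sum_jj\,\partial_{v_j}F$ satisfy*
$$[R_0]+[R_1]\le C'\mu^{-2}. \tag{3.6}$$

*Proof.* *Step 1: rotation invariance.* By (3.2) and the supports of $\psi$ and $F^0$, the gradient $\partial_jF$ vanishes unless $|z_j|<\rho$. In that case $V'(r_j)=r_j$. The left side of (3.3) is therefore the derivative of $F$ under a simultaneous rotation of all the $z_j$. Each $T_n$ commutes with this rotation and $F^0$ is invariant, which proves (3.3).

*Step 2: each scale is a strong contraction.* Put
$$\omega_n=|\Phi_n(0,z)|_n+|\mathrm{Id}+\partial_\zeta\Phi_n(0,z)|_n ,$$
where the second term is an operator norm. Both terms are norms of sums of $\ell_n$ independent centered variables of size $O(1/\ell_n)$. Hence $\|\omega_n\|_4\le C\delta_n^2$, and the event $\omega_n>\delta_n/10$ has probability at most $C\delta_n^4$.

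Outside this event, let $|\zeta|_n\le\frac23\delta_n$. Since $|\partial_\zeta^2\Phi_n|\le C$,
$$|\Phi_n(\zeta,z)|_n\le\tfrac23\delta_n+\tfrac1{10}\delta_n+C\delta_n^2<\delta_n .$$
The truncation is then inactive, and $|\partial_\zeta T_n|=|\mathrm{Id}+\partial_\zeta\Phi_n|\le C\delta_n$. Consequently $A_n=\partial_\zeta T_n(\zeta_{n+1},z)$ always satisfies
$$|A_n|_n\le b_n:=C\big(\delta_n+\mathbf 1_{\omega_n>\delta_n/10}\big),\qquad \|b_n\|_4\le C\delta_n. \tag{3.7}$$
The $b_n$ depend on disjoint blocks, so they are independent under the product law.

*Step 3: decay of the derivatives.* For $j\in I_n$,
$$\partial_j\zeta_{n_0}=A_{n_0}\cdots A_{n-1}\,\partial_jT_n .$$
By (3.7) and the monotonicity of the norms,
$$\|\partial_j\zeta_{n_0}(0)\|_4\le C\ell_n^{-1}\prod_{m=n_0}^{n-1}(C\delta_m).$$
This gives (3.4) once $C\delta_{n_0}\le1/2$.

Now differentiate $\partial_jF=-DF^0\cdot\partial_j\zeta_{n_0}(0)$ with respect to $z_k$, where $k\le j$. By the chain rule, the derivative of each factor is bounded by $C^n$. Each term of the Leibniz formula keeps all but at most one of the factors $A_m$. Thus
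$$\|\partial_jF\|_4+\|\partial_k\partial_jF\|_4\le C^n\prod_{m=n_0}^{n-2}\delta_m\le C'\ell_n^{-20},$$
because the product equals $4^{-n^2/2+O(n)}$. By symmetry of the second derivatives, $\|\partial_k\partial_jF\|_4\le C'(1+\max(j,k))^{-20}$ for all $j,k$. Summation gives (3.5).

*Step 4: affine displacements.* Let $D_a$ denote the derivative in the direction $(a(j))_j$, with $a$ affine. Differentiating (3.1) gives
$$a-D_a\zeta_n=A_n\,(a-D_a\zeta_{n+1}).$$
Since $\zeta_{n_1+1}=0$, it follows that
$$D_aF=DF^0\cdot\big(A_{n_0}\cdots A_{n_1}a\big)(0).$$
The functions $R_0$ and $R_1$ correspond to $a(j)=\mathrm i$ and $a(j)=\mathrm ij$, for which $|a|_{n_1}\le\ell$. Differentiating as in Step 3 and summing over the $2\ell$ sites,
$$[R_0]+[R_1]\le C^{n_1}\ell^2\prod_{m=n_0}^{n_1-1}\delta_m\le C'\ell^{-4}.$$
Since $\ell>\sqrt\mu/256$, this proves (3.6). ∎

### 3.2. Conservation up to time $\nu^3$

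**Proposition 3.2 (Freezing of the core).** *Assume (H). For every core function $F^0$ and every $\eta>0$ there are constants $C'$ and $\mu_0$ with the following property. If $\mu=\min(\nu,N)\ge\mu_0$, there is an observable $Q$ such that*
$$\|Q-\widehat{F^0}\|\le\eta,\qquad \|LQ\|\le C'\mu^{-3}.$$
*In particular, $\|\widehat{F^0}(t)-\widehat{F^0}(0)\|\le2\eta+C'|t|\mu^{-3}$.*

*Proof.* For a function $G$ of $(z_0,\dots,z_{2\ell-1})$, let $G^{(i)}=G(z_i,\dots,z_{i+2\ell-1})$. Sums over $i$ run from $1$ to $N-2\ell$. Define
$$Q=\sum_ih_i\big(F^{(i)}-\mathbb EF^{(i)}\big).$$
Since $4\ell\le\nu$, Lemma 2.2(ii) applies to functions of $4\ell$ bonds.

*Step 1: $Q$ is close to $\widehat{F^0}$.* By Lemma 2.2(i), the terms of $\widehat{F^0}$ with index larger than $N-2\ell$ have total variance at most $C\ell/N\le C\mu^{-1/2}$.

Let $X=\sum_ih_i(F^{(i)}-F^0(z_i))$ and $J_j=\partial_j\zeta_{n_0}(0)$. By (3.2),
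$$\partial_kX=-\sum_{i<k}h_i\,DF^0(z_i)\,J^{(i)}_{k-i}+O\Big(\delta_{n_0}N^{-1/2}\Big(1+\sum_{i<k}|J_{k-i}^{(i)}|\Big)\Big).$$
This gradient depends on at most $4\ell$ bonds, so it can be estimated under the product law. Under that law $\langle DF^0\rangle=0$, and $J^{(i)}_{k-i}$ depends only on bonds to the right of $i$. The terms of the first sum are therefore orthogonal, and (3.4) gives
$$\|\partial_kX\|\le C\delta_{n_0}N^{-1/2}.$$
Lemma 2.2(i) now yields $\|Q-\widehat{F^0}\|\le C(\delta_{n_0}+\mu^{-1/4})$. We fix $n_0$, and then $\mu_0$, so that this is at most $\eta$.

*Step 2: a variance bound.* Let $\xi=AV'(r)$, where $A$ is a deterministic matrix of operator norm at most $2$. We claim that $Y=\sum_ih_i\xi_iG^{(i)}$ satisfies
$$\|Y-\mathbb EY\|\le C\,[G]. \tag{3.8}$$
Apply Lemma 2.2(i). The derivatives falling on $\xi$ contribute at most $C\sum_ih_i^2\,\mathbb E(G^{(i)})^2\le C[G]^2$, because $V''$ is bounded.

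For the other derivatives, note that $\mathbb E\xi_i^4\le C$, since the $V'(r_j)$ are independent and centered. By Hölder's inequality and Lemma 2.2(ii),
$$\Big\|\sum_ih_i\xi_i\,\partial_kG^{(i)}\Big\|\le CN^{-1/2}[G].$$
Squaring and summing over $k$ proves (3.8).

*Step 3: the time derivative.* By (2.2) and (3.3),
$$\nu LQ=\sum_ih_i\sum_j\phi_{i+j}\,(\partial_{v_j}F)^{(i)} .$$
Put $\xi=(\mathrm{Id}-K)V'(r)$. By (2.3), the discrete Taylor formula reads
$$\phi_{i+j}=\phi_i+j(\phi_{i+1}-\phi_i)-\nu^{-2}\sum_{m=1}^{j-1}(j-m)\,\xi_{i+m}.$$
Hence
$$\begin{aligned}\nu LQ={}&\sum_ih_i\phi_iR_0^{(i)}+\sum_ih_i(\phi_{i+1}-\phi_i)R_1^{(i)}\\&-\nu^{-2}\sum_{1\le m<j}(j-m)\sum_ih_i\,\xi_{i+m}\,(\partial_{v_j}F)^{(i)} .\end{aligned}$$
Each sum over $i$ is of the form treated in (3.8), and $\mathbb ELQ=0$ by stationarity. Using (3.5) and (3.6),
$$\nu\|LQ\|\le C\big([R_0]+[R_1]\big)+C\nu^{-2}\sum_jj^2[\partial_{v_j}F]\le C'\mu^{-2}.$$
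Since $\nu\ge\mu$, the result follows. ∎

The energy needs only a simple correction.

**Lemma 3.3 (Energy).** *The observable $Q_E=\widehat E+\frac12\widehat{u^2}$ satisfies*
$$\|Q_E-\widehat E\|+N\|LQ_E\|\le C\mu^{-1/2}.$$

*Proof.* By Wick's formula and (2.5),
$$\|\widehat{u^2}\|^2\le4N^{-1}\mathrm{Tr}\,M_\nu^{-2}\le4N^{-1}(1+\mathrm{Tr}\,K)\le C/\mu .$$
By (2.2), $L(E_j+u_j^2/2)=\phi_ju_{j+1}-\phi_{j-1}u_j$. With $h_N=0$, summation by parts gives
$$LQ_E=\sum_j(h_j-h_{j+1})\,\phi_ju_{j+1}.$$
The vector $u$ is independent of $\phi$ and has covariance at most $\mathrm{Id}$. Therefore $\|LQ_E\|^2\le CN^{-3}\,\mathrm{Tr}\,K^2\le CN^{-2}\nu^{-1}$. ∎

## 4. Comparison with the Euler equations

Define two speeds through distances in $L^2$ of the one-bond law:
$$c_s^{-1}=\mathrm{dist}\big(r,\mathrm{span}\{1,E\}\big),\qquad c_*^{-1}=\mathrm{dist}(r,\mathcal G).$$
The first is the adiabatic sound speed at zero tension. The linearized Euler equations [5, 6] predict the correlation
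$$S_{\rm Eu}(t)=\sigma^2-c_s^{-2}+c_s^{-2}\cos(\pi c_st).$$

For $G\in\mathcal G$ we have $\langle V'G\rangle=\langle\partial_rG\rangle=0$, while $\langle V'r\rangle=1$. Hence $c_*$ is finite, and the projection of $V'$ on the closure of $\mathbb Rr+\mathcal G$ has norm $c_*$. Its projection on $\mathrm{span}\{1,r\}$ is $V'-g$, of norm $\sigma^{-1}$. Therefore
$$\theta_*:=c_*^2-\sigma^{-2}=\sup_{Y\in\mathbb Rr+\mathcal G}\frac{\mathrm{Cov}(g,Y)^2}{\mathrm{Var}\,Y}. \tag{4.1}$$

The next lemma separates the penalized chain from any reference dynamics that is softer than (4.1).

**Lemma 4.1 (Separation).** *Assume (H). Let $S_N$ be continuous functions with $|S_N|\le\sigma^2$. Suppose that, for some $0\le\theta<\theta_*$ and all $\lambda>0$,*
$$\limsup_{N\to\infty}\ \lambda\int_0^\infty e^{-\lambda t}S_N(t)\,dt\le\sigma^2-y_\infty+\theta y_\infty^2. \tag{4.2}$$
*Then, for all $\kappa,T>0$,*
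$$\liminf_{N\to\infty}\ \inf_{\nu\ge\kappa N^{1/3}}\ \sup_{0\le t\le T}|S_{N,\nu}(t)-S_N(t)|>0 .$$

*Proof.* Choose $\theta<\theta'<\theta''<\theta_*$. By (4.1) there is $Y=\alpha r+\beta E+F^0$ with $\mathrm{Cov}(g,Y)^2>\theta''\,\mathrm{Var}\,Y$. Set
$$Q_Y=\alpha\hat r+\beta Q_E+Q,$$
with $Q$ from Proposition 3.2 and $\eta$ small. By Lemmas 2.2(iii) and 3.3, for large $N$ and all $\nu\ge\kappa N^{1/3}$,
$$\mathbb E[\hat gQ_Y]^2\ge\theta''\|Q_Y\|^2,\qquad \|Q_Y\|^2\ge\tfrac12\mathrm{Var}\,Y .$$

By (2.4), $N^2\|L\hat r\|^2=x\le\pi^2$. Also $N\mu^{-3}\le\kappa^{-3}$ for large $N$. Thus $N\|LQ_Y\|$ is bounded uniformly in $N$ and $\nu$. For all large $\lambda$, (2.7) then gives $\Theta_\lambda(\hat g)\ge\theta'$.

For large $\lambda$ the function $y\mapsto-y+\theta'y^2$ decreases on $[0,y_\infty]$. So (2.6) yields
$$\Theta_\lambda(\hat r)\ge\sigma^2-y_\infty+\theta'y_\infty^2 .$$
Subtract (4.2) and split the time integral at $T$. Uniformly in $\nu\ge\kappa N^{1/3}$,
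$$\sup_{0\le t\le T}|S_{N,\nu}(t)-S_N(t)|\ge(\theta'-\theta)y_\infty^2-2\sigma^2e^{-\lambda T}-o(1).$$
Since $y_\infty\sim\pi^2\lambda^{-2}$, the limit of the right side is positive for large $\lambda$. ∎

**Proposition 4.2 (Failure of the Euler limit).** *Assume (H), and assume that $\langle r\rangle\ne0$ or $\mathrm{Cov}(r,V)\ne0$. Then $c_*>c_s$, and the following hold.*

(i) *If $S_{N,\nu_N}\to S_{\rm Eu}$ uniformly on $[0,T]$ for some $T>0$, then $\nu_N=o(N^{1/3})$.*

(ii) *If $\nu_N/N^{1/3}\to\infty$, the error over one acoustic period satisfies*
$$\liminf_{N\to\infty}\ \sup_{0\le t\le2/c_s}|S_{N,\nu_N}(t)-S_{\rm Eu}(t)|\ge c_s^{-2}-c_*^{-2}.$$

*Proof.* Let $\alpha+\beta E$ be the projection of $r$ on $\mathrm{span}\{1,E\}$. By assumption, $(\alpha,\beta)\ne(0,0)$. For a core function $\langle rF^0\rangle=0$, and so
$$\langle(r-\alpha-\beta E)F^0\rangle=-\big\langle(\alpha+\beta|z|^2/2)\,F^0\big\rangle .$$
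This is nonzero for a suitable $F^0$. Hence $c_*>c_s$.

Put $\theta=c_s^2-\sigma^{-2}<\theta_*$. The Laplace average of $S_{\rm Eu}$ is
$$\sigma^2-\frac{\pi^2}{\lambda^2+\pi^2c_s^2}=\sigma^2-\frac{y_\infty}{1+\theta y_\infty}\le\sigma^2-y_\infty+\theta y_\infty^2 .$$
Lemma 4.1 excludes any subsequence with $\nu_N\ge\kappa N^{1/3}$. This proves (i).

For (ii), let $T=2/c_s$ and $G=\beta E+F^0$, and put $Q_G=\beta Q_E+Q$. Now $N\|LQ_G\|\to0$, so
$$\mathbb E[Q_G\,\mathcal A_{NT}\hat r]=\mathbb E[Q_G\,\hat r]+o(1).$$
Apply the Cauchy–Schwarz inequality and Lemma 2.2(iii), let $\eta\to0$, and optimize over $G$. We obtain
$$\liminf_N\|\mathcal A_{NT}\hat r\|^2\ge\sup_{G\in\mathcal G}\frac{\mathrm{Cov}(r,G)^2}{\mathrm{Var}\,G}=\sigma^2-c_*^{-2}.$$
The squared norm on the left is the average of $S_{N,\nu_N}(|t-s|)$ over $[0,T]^2$. The same average of $S_{\rm Eu}$ equals $\sigma^2-c_s^{-2}$. ∎

**Remark 4.3.** The error in (ii) can be almost as large as the correlation itself. Let $V$ be symmetric about $a/2$, equal to $r^2/2$ for $r\le a/2-1$, and smoothly rounded at the top of the barrier. Then $c_s^{-2}=\sigma^2\sim a^2/4$ as $a\to\infty$. Meanwhile $c_*^{-2}$ stays bounded, because a core function can distinguish the two wells.

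## 5. Comparison with the exact dynamics

Proposition 4.2 does not by itself prove inconsistency, because we have not shown that the exact chain follows the Euler equations. Lemma 4.1, however, needs only an upper bound for the reference dynamics. We prove such a bound for
$$V(r)=\tfrac12r^2+\varepsilon U(r),\qquad U\in C_c^\infty\big(\mathbb R\setminus[-\rho,\rho]\big). \tag{5.1}$$
These potentials satisfy (H), and are uniformly convex for small $\varepsilon$.

Let $\mathsf H_n$ be the Hermite polynomials, orthonormal for the standard Gaussian law, and write $U'=\sum_na_n\mathsf H_n$. The function $g/\varepsilon$ equals $U'$ minus its projection on $\mathrm{span}\{1,r\}$. The two coefficients of this projection are continuous in $\varepsilon$, so
$$g/\varepsilon\to g_0:=U'-a_0-a_1r=\sum_{n\ge2}a_n\mathsf H_n\qquad(\varepsilon\to0). \tag{5.2}$$

### 5.1. Relaxation of the nonlinear force

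**Lemma 5.1 (Dispersion).** *Consider the harmonic chain, $\varepsilon=0$, with any penalty $\nu\ge0$. For each $\eta>0$ there is $C$ such that*
$$\|\mathcal A_\tau\hat g_0\|^2\le\tfrac12a_2^2+\eta\qquad\text{whenever}\quad C(1+\nu)^3\le\tau\le N .$$

*Proof.* The process $r(t)$ is Gaussian, with $\mathbb E[r(t)r(0)^T]=\Gamma_t:=\cos(t\sqrt{BK})$. For $P=\sum_np_n\mathsf H_n$, Mehler's formula gives
$$\mathbb E[\widehat P(t)\widehat P(0)]=\sum_{n\ge1}p_n^2\sum_{i,j}h_ih_j\,\Gamma_t(i,j)^n. \tag{5.3}$$
Let $\gamma_t=\max_{i,j}|\Gamma_t(i,j)|\le1$. Since $\Gamma_t^2=\frac12(\mathrm{Id}+\Gamma_{2t})$,
$$\sum_{i,j}h_ih_j\,\Gamma_t(i,j)^2\le\sum_ih_i^2\,(\Gamma_t^2)_{ii}\le\tfrac12(1+\gamma_{2t})\le1 .$$
For $n\ge3$ the inner sum in (5.3) is therefore at most $\gamma_t$. Hence
$$\mathbb E[\hat g_0(t)\hat g_0(0)]\le\tfrac12a_2^2+(\gamma_t+\gamma_{2t})\,\langle g_0^2\rangle .$$
By Lemma A.1, $\gamma_t\to0$ as $t/(1+\nu)^3\to\infty$, uniformly for $t\le2N$. Averaging over both time variables proves the claim. ∎

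**Lemma 5.2 (The exact chain).** *Let $V$ be given by (5.1), and let $\nu=0$. For each $\eta>0$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$ and all $\lambda>0$,*
$$\limsup_{N\to\infty}\Theta_\lambda(\hat g)\le\varepsilon^2\big(\tfrac12a_2^2+\eta\big).$$

*Proof.* Fix $\tau$ such that $\|\mathcal A_\tau\hat g_0\|^2\le\frac12a_2^2+\frac12\eta$ in the harmonic chain, for all $N\ge\tau$. By (2.8), it suffices to show that $\|\mathcal A_\tau\hat g\|/\varepsilon$ converges to this harmonic norm as $\varepsilon\to0$, uniformly in $N$.

First let $P(r)$ be a polynomial. For $\nu=0$, the canonical distribution of $(r,u)$ is a product measure. The function $L^mP(r_j)$ involves only sites within distance $m$ of $j$. It has polynomial growth and is a polynomial in $\varepsilon$. Up to translation, there are finitely many such functions for each $m$. Expanding $\|L^m\widehat P\|^2$ into covariances, only pairs with $|i-j|\le2m$ contribute. So this norm is continuous at $\varepsilon=0$, uniformly in $N$.

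Taylor's formula for the cosine and the spectral theorem give
$$\Big|\,\mathbb E[\widehat P(t)\widehat P(0)]-\sum_{k<m}\frac{(-1)^kt^{2k}}{(2k)!}\|L^k\widehat P\|^2\Big|\le\frac{t^{2m}}{(2m)!}\|L^m\widehat P\|^2 .$$
At $\varepsilon=0$, the correlation (5.3) contains only frequencies of modulus at most $2\deg P$. There $\|L^m\widehat P\|\le(2\deg P)^m\|\widehat P\|$. Taking first $m$ large and then $\varepsilon$ small, the correlation of $\widehat P$ converges to its harmonic value, uniformly in $N$ and $|t|\le\tau$. The same then holds for $\|\mathcal A_\tau\widehat P\|$.

Finally, $\mathcal A_\tau$ is a contraction and $\|\hat g/\varepsilon-\widehat P\|^2=\mathrm{Var}(g/\varepsilon-P)$. By (5.2), the limit of this variance as $\varepsilon\to0$ is arbitrarily small for a suitable $P$. ∎

### 5.2. Restriction on the penalty

**Proposition 5.3 (The $N^{1/3}$ barrier).** *Let $V$ be given by (5.1), and assume that*
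$$\int r\,U(r)\,e^{-r^2/2}\,dr\ne0\qquad\text{or}\qquad\int r^3\,U(r)\,e^{-r^2/2}\,dr\ne0. \tag{5.4}$$
*There is $\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0)$ and all $\kappa,T>0$,*
$$\liminf_{N\to\infty}\ \inf_{\nu\ge\kappa N^{1/3}}\ \sup_{0\le t\le T}\big|S_{N,\nu}(t)-S_{N,0}(t)\big|>0 .$$
*In particular, a sequence of penalties that is consistent on some interval $[0,T]$ satisfies $\nu_N=o(N^{1/3})$.*

Any nonzero bump $U\ge0$ supported in $(\rho,\infty)$ satisfies (5.4).

*Proof.* Gaussian integration by parts shows that (5.4) is equivalent to $(a_0,a_2)\ne(0,0)$.

We first compute at $\varepsilon=0$. There $\langle E\rangle=\mathrm{Var}\,E=1$ and $\mathrm{Cov}(g_0,E)=a_2/\sqrt2$. The projection of $g_0$ on $\mathrm{span}\{1,E\}$ is thus $a_2(E-1)/\sqrt2$, with squared norm $a_2^2/2$. In the core $g_0=-a_0-a_1r$, so
$$\Big\langle\Big(g_0-\frac{a_2}{\sqrt2}(E-1)\Big)F^0\Big\rangle=-\Big\langle\Big(a_0+\frac{a_2}{\sqrt2}\Big(\frac{|z|^2}2-1\Big)\Big)F^0\Big\rangle .$$
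This is nonzero for some core function. Hence there are $\eta>0$, $\beta\in\mathbb R$ and a core function $F^0$ such that $Y=\beta E+F^0$ satisfies
$$\frac{\mathrm{Cov}(g_0,Y)^2}{\mathrm{Var}\,Y}\ge\tfrac12a_2^2+3\eta .$$

Keep $\beta$ and $F^0$ fixed. By (4.1), (5.2) and continuity of one-bond integrals, for small $\varepsilon$ we have
$$\theta_*\ge\varepsilon^2\big(\tfrac12a_2^2+2\eta\big).$$
By Lemma 5.2 and (2.6), the functions $S_N=S_{N,0}$ satisfy (4.2) with $\theta=\varepsilon^2(\frac12a_2^2+\eta)<\theta_*$. Lemma 4.1 concludes the proof. ∎

### 5.3. Optimality of the exponent at second order

In (2.6), the term $\sigma^2-y$ is that of a harmonic chain of stiffness $\sigma^{-2}$. All other effects of the anharmonicity are contained in $\Theta_\lambda(\hat g)$.

Since $a_0$ and $a_2$ are independent linear functionals of $U$, we may choose $a_2=0\ne a_0$. For these examples, the leading coefficient of $\Theta_\lambda(\hat g)$ vanishes in the long exact chain. The next result identifies the penalties that share this property.

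**Proposition 5.4 (Threshold at order $\varepsilon^2$).** *Let $V$ be given by (5.1) with $a_2=0\ne a_0$. Then*
$$\lim_{N\to\infty}\ \lim_{\varepsilon\to0}\ \varepsilon^{-2}\,\Theta_\lambda(\hat g)=0\quad\text{for all }\lambda>0$$
*along a sequence of penalties $\nu_N$ if and only if $\nu_N=o(N^{1/3})$.*

*Proof.* At fixed $N$, the flow depends continuously on $\varepsilon$ and grows at most linearly in the initial data. By (5.2) and dominated convergence, the inner limit is $\Theta_\lambda(\hat g_0)$ for the harmonic chain.

If $\nu_N=o(N^{1/3})$, choose $\tau_N$ with $(1+\nu_N)^3\ll\tau_N\ll N$. Lemma 5.1 and (2.8) give $\Theta_\lambda(\hat g_0)\to0$.

Otherwise $\nu_N\ge\kappa N^{1/3}$ along a subsequence. Take a nonzero core function $F^0\ge0$, so that $\mathrm{Cov}(g_0,F^0)=-a_0\langle F^0\rangle\ne0$. Apply Proposition 3.2 to $V=r^2/2$ with $\eta$ small. Along the subsequence, $\|Q\|$ and $N\|LQ\|$ are bounded, and $|\mathbb E[\hat g_0Q]|$ is bounded away from zero. By (2.7), so is $\Theta_\lambda(\hat g_0)$. ∎

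Table 1 summarizes the conclusions for a fixed potential.

| Bond potential | $\nu=o(N^{1/3})$ | $\kappa N^{1/3}\le\nu=o(N)$ | $\nu\ge\kappa N$ |
|---|---|---|---|
| Harmonic | consistent | consistent | inconsistent |
| As in Proposition 5.3 | not decided here | inconsistent | inconsistent |

*Table 1. Macroscopic consistency in the sense of Definition 2.1.*

**Remark 5.5.** Linearized at rest, each chain considered here is the harmonic chain. By [1, Proposition 7.2], the leapfrog scheme is then linearly stable only if, in lattice units,
$$\delta t\le\Big(4\nu^2+\sin^{-2}\tfrac{(N-1)\pi}{2N}\Big)^{1/2}.$$
For harmonic bonds, a consistent penalty allows the number of steps per unit of macroscopic time to grow arbitrarily slowly with $N$. For the potentials of Proposition 5.3, a consistent penalty enlarges the stability limit only by a factor $o(N^{1/3})$, so this number must grow faster than $N^{2/3}$.

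## Appendix A. An exponential sum

We use van der Corput's inequality [18, Theorem 2.2]. If a real $C^2$ function $f$ satisfies $0<\Lambda\le|f''|\le\alpha\Lambda$ on an interval of length at most $N$, then the sum of $e^{2\pi\mathrm if(m)}$ over the integers in that interval has modulus at most $C(\alpha N\Lambda^{1/2}+\Lambda^{-1/2})$.

**Lemma A.1.** *Let $b=(1+\nu)^3$. For every $\delta\in(0,1)$ and $t>0$,*
$$\max_{i,j}\big|\cos(t\sqrt{BK})_{ij}\big|\le C\delta+C_\delta\Big(\frac{\sqrt{t/b}}N+\sqrt{b/t}\Big).$$

*Proof.* The eigenvectors of $B$ are $\sqrt{2/N}\sin(\pi mj/N)$, for $1\le m<N$. The corresponding eigenvalues of $\sqrt{BK}$ are $\omega(\pi m/N)$, where
$$\omega(k)=\frac s{\sqrt{1+\nu^2s^2}},\qquad s=2\sin(k/2).$$
Each matrix entry is thus a combination, with bounded total weight, of sums
$$\frac1N\sum_m\exp\big(\pm\mathrm it\,\omega(\pi m/N)+\mathrm i\pi lm/N\big),\qquad l\in\mathbb Z .$$
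The terms with $\pi m/N<\delta$ contribute at most $C\delta$. On $[\delta,\pi]$,
$$-\omega''(k)=\frac{s}{4(1+\nu^2s^2)^{3/2}}+\frac{3\nu^2s\cos^2(k/2)}{(1+\nu^2s^2)^{5/2}}$$
lies between $c_\delta/b$ and $C_\delta/b$, with $c_\delta>0$. Van der Corput's inequality, with $\Lambda$ of order $t/(bN^2)$, bounds the remaining terms. ∎
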